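\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\visit}{\mathrm{visit}}

\title{Quadratic Arbitrage Losses for Digital Baskets\\ Replicated by CFMM Reserves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angeris, Evans, and Chitra showed how to hold a monotonic payoff of one price, without an oracle, as the num\'eraire reserve of a constant function market maker (CFMM). We determine how the cost of this method grows with the number of assets for digital baskets, which pay one unit according to a monotonic Boolean function of which of $n$ assets are above their strikes. Every such basket can be replicated. However, we construct one for which every fee-free replicating CFMM, started at the money, needs collateral $\Omega(n^2)$ and loses $\Omega(n^2s)$ to arbitrageurs in expectation, under independent driftless Black--Scholes prices of total volatility $s\le 1$. Both bounds are tight up to absolute constants. If the reserve may be wrong within relative distance $\eps$ of the exercise boundary, where $\eps$ is at most a small constant times $s$, the worst-case expected loss is $\Theta(\min\{n^2s,\; ns^2/\eps\})$.
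\end{abstract}

\section*{Introduction}
Arbitrage makes the reserves of a constant function market maker (CFMM) a function of external prices. Angeris, Evans, and Chitra~\cite{mono} used this to build derivatives that need no oracle. A liquidity provider sells the right to the num\'eraire reserve alone, and the trading function is chosen so that this reserve equals a desired monotonic function of the price. The method has two costs: the collateral placed in the pool, and the earnings of the arbitrageurs who keep the reserve correct.

The building block of their method is the cash-or-nothing call, for which one unit of collateral suffices. This paper studies logical combinations of such calls on $n$ assets, such as `pay one unit if most of the assets in some sector are above their strikes.' We call these \emph{digital baskets}. With an oracle, any digital basket can be settled from one unit held in escrow. We ask what it costs to hold the basket as a CFMM reserve instead.

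\paragraph{Previous work.}
The possible values of a whole liquidity provider share are characterized, for any number of assets, in~\cite{rmm, geometry}. Sterrett, Jepsen, and Kim~\cite{sjk} sell the individual reserves of a two-asset pool to obtain binary options on one price. A formula for arbitrageur earnings appears in~\cite{mono}, and the quantity has since been widely studied as loss-versus-rebalancing~\cite{lvr}. We know of no earlier superlinear lower bound, in the number of assets, on either cost of holding a bounded payoff as a reserve.

The closest lower bounds come from secret sharing. Csirmaz~\cite{csi96, csi97} found access structures on $n$ parties whose shares have total size $\Omega(n^2/\log n)$ times that of the secret, and showed that the Shannon inequalities cannot prove more than $O(n^2)$. Williamson~\cite{wil} recently reached $\Omega(n^2)$.

\paragraph{Comparisons and this work.}
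We show that every digital basket can be replicated, and that in the worst case both costs are quadratic in $n$. The pools we consider charge no fees and start at the money, and earnings are computed under martingale prices with independent, identically distributed final values. A claim that never pays more than one unit can therefore cost order $n$ times as much as all $n$ of its underlying calls together. The lower bound holds for every trading function and survives small errors in the exercise boundary. Under Black--Scholes prices we find the tradeoff between such errors and the expected loss, up to absolute constants.

The link with secret sharing is that every perfect scheme yields a replicating pool. For such a pool, the expected loss is at most the collateral, which is at most the total share size. A lower bound on share size thus does not bound either cost, even for these pools. General pools, moreover, need not satisfy the submodular inequalities on which the secret sharing proofs rest.

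\paragraph{Techniques.}
Replicating a basket amounts to writing a certain min-max function as a difference of two concave functions. We obstruct this with a long sequence of mean-preserving spreads along which the function oscillates. Obstructions of this general kind are familiar in the theory of differences of convex functions; see, for example,~\cite{km}. Our spreads are moves of the chip-firing game on a line~\cite{chips}, scheduled by the subdivision rule for quadratic splines~\cite{lr}. The idea of using auxiliary variables as a counter, to keep many sets incomparable, comes from Csirmaz. The new ingredient is a multiscale counter that runs for order $n^3$ steps on $n$ variables, using only spreads within a range of order $n$.

\paragraph{Summary.}
The model and the bounds are stated in~\S\ref{sec:rep}, and the lower bound is proved in~\S\ref{sec:lower}. Threshold baskets, secret sharing, and continuous payoffs are treated as examples in~\S\ref{sec:examples}. Extensions and limitations are discussed in~\S\ref{sec:discussion}.

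\section{Replicating baskets}\label{sec:rep}
There are $n$ risky assets, with prices $p\in\reals_{++}^n$ in terms of the num\'eraire. We choose units so that every strike is $1$. A \emph{digital basket} is given by a nonempty family $\cA$ of nonempty subsets of $\{1,\dots,n\}$. Its \emph{level} is
\[
T(p)=\min_{A\in\cA}\,\max_{i\in A}\,p_i,
\]
and it pays one unit when $T(p)>1$ and nothing otherwise. Every nonconstant monotonic Boolean function of the events $p_i>1$ has this form. The formula for $T$ makes sense on all of $\reals^n$, and $T(a\ones+bx)=a+bT(x)$ for $b\ge0$.

\paragraph{Pools.}
As in~\cite{mono}, let $f(p)\ge 0$ be the num\'eraire reserve and $g(p)\in\reals_+^n$ the risky reserves left after arbitrage at price $p$. Arbitrageurs leave the cheapest reserves that the CFMM permits, so the portfolio value $V$ satisfies
\begin{equation}\label{eq:pool}
V(p)=f(p)+p\cdot g(p)\le f(q)+p\cdot g(q)\qquad\text{for all } p,q\in\reals_{++}^n.
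\end{equation}
We call any such pair $(f,g)$ a \emph{pool}. Every fee-free CFMM with a fixed, closed set of permitted reserves gives a pool. So does any finite collection of them, by adding reserves. By~\eqref{eq:pool}, $V$ is concave. Prices start at $\ones$, so the \emph{collateral} is $V(\ones)$.

\paragraph{Replication.}
A pool \emph{replicates} the basket with \emph{tolerance} $\eps\in[0,1/4]$ if
\begin{equation}\label{eq:rep}
f(p)=\begin{cases}0 & T(p)<1-\eps\\ 1 & T(p)>1+\eps.\end{cases}
\end{equation}
Replication is \emph{exact} if $\eps=0$. Even then nothing is required when $T(p)=1$, since an arbitrageur is indifferent at the strike already for one asset.

\subsection{Portfolio values and trading functions}\label{sec:values}
Suppose $h$ and $\tilde T$ are nonnegative, 1-homogeneous functions on $\reals_{++}^n$ such that $h$ and $h+\tilde T$ are both concave. We claim that
\begin{equation}\label{eq:value}
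V(p)=h(p)+\min\{1,\tilde T(p)\}
\end{equation}
is the value of a pool with $f(p)=0$ when $\tilde T(p)<1$ and $f(p)=1$ when $\tilde T(p)>1$.

Indeed, $V=\min\{h+1,\,h+\tilde T\}$ is concave and nonnegative on the orthant, hence nondecreasing. Let $g(p)\ge0$ be any supergradient of $V$ at $p$, and set $f(p)=V(p)-p\cdot g(p)$. Then~\eqref{eq:pool} is the supergradient inequality. The number $p\cdot g(p)$ is a supergradient at $a=1$ of
\[
a\mapsto V(ap)=ah(p)+\min\{1,a\tilde T(p)\}.
\]
So $f(p)\in[0,1]$, and $f$ takes the claimed values.

\paragraph{Trading function.}
As in~\cite{rmm, mono}, this pool is implemented by permitting the reserves $(R_0,R)$ at which
\[
\psi(R_0,R)=\inf_p\,\big(R_0+p\cdot R-V(p)\big)
\]
is nonnegative. The cheapest such reserves at price $p$ are exactly those just described, so the conclusion does not depend on how arbitrageurs break ties.

\paragraph{Every basket can be replicated.}
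For any basket we may take $\tilde T=T$ and
\begin{equation}\label{eq:pairs}
h(p)=\sum_{i<j}\min\{p_i,p_j\},
\end{equation}
which gives exact replication. We only need to check that $h+T$ is concave. The level $T$ is continuous and equals a fixed coordinate on each region where the order of the prices is fixed. Near a point whose only tie is $p_i=p_j$, it therefore equals a single coordinate, $\min\{p_i,p_j\}$, or $\max\{p_i,p_j\}$. In each case $T+\min\{p_i,p_j\}$ is concave near that point. A generic line segment meets no point with more than one tie, so $h+T$ is concave on generic segments, and on all segments by continuity.

Adding a kink along every possible breaking hyperplane is a standard device~\cite{hbds, bgh}. The function~\eqref{eq:pairs} is also the counterpart of the quadratic polymatroid in~\cite{csi97}.

\subsection{Arbitrageur earnings}
Let $\ones=p^0,p^1,\dots,p^m=P$ be a positive martingale of prices, with arbitrage at each date. At date $j$, arbitrageurs earn $f(p^{j-1})+p^j\cdot g(p^{j-1})-V(p^j)$. Summing gives the formula of~\cite{mono} in vector form,
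\[
W=V(\ones)-V(P)+\sum_{j=1}^m g(p^{j-1})\cdot(p^j-p^{j-1}).
\]
Since $0\le p\cdot g(p)\le V(p)\le f(\ones)+p\cdot g(\ones)$, the terms of the sum are integrable, and they have mean zero. Hence
\begin{equation}\label{eq:earn}
E[W]=V(\ones)-E[V(P)].
\end{equation}
We assume that the final prices $P_1,\dots,P_n$ are independent, identically distributed, and not constant, with $n\ge2$. Their dispersion is measured by
\[
\delta=\tfrac12E|P_1-P_2|=1-E[\min\{P_1,P_2\}]\in(0,1).
\]
By Jensen's inequality, $E[(1-P_1)_+]\le E[(P_2-P_1)_+]=\delta$. A single cash-or-nothing call has a pool with value $\min\{1,p_i\}$. All $n$ calls can therefore be replicated separately with total collateral $n$ and total expected loss at most $n\delta$.

\paragraph{Upper bounds.}
Every basket is replicated exactly by a pool with
\begin{equation}\label{eq:upper}
V(\ones)=\binom n2+1,\qquad E[W]\le\binom{n+1}{2}\delta.
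\end{equation}
This is the pool given by~\eqref{eq:value} and~\eqref{eq:pairs}. The term $h$ contributes $\binom n2\delta$ to~\eqref{eq:earn}. The other term contributes at most $n\delta$, because $1-\min\{1,T(P)\}\le\sum_i(1-P_i)_+$.

For $0<\eps\le1/4$, we show in appendix~\ref{app:tolerance} that every basket is replicated with tolerance $\eps$ by a pool with
\begin{equation}\label{eq:upper-eps}
E[W]\le\frac{2n}{\eps}E[P_1\log P_1]+n\delta+\eps.
\end{equation}

\paragraph{Lower bound.}
The following is our main result.

\medskip\noindent
{\it There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $0\le\eps\le2^{-10}\delta$. Then there is a digital basket on $n$ assets, depending only on $n$ and $\eps/\delta$, such that every pool satisfying~\eqref{eq:rep} for all $p\in[1/3,3]^n$ has
\begin{equation}\label{eq:lower}
E[W]\ge c\,n\delta\,\min\{n,\;\delta/\eps\},
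\end{equation}
where $\delta/0=\infty$.}

\medskip\noindent
The basket is explicit. Its assets are divided into $O(\log n)$ sectors, and its payoff depends only on the number of assets above the strike in each sector. The payoff can be evaluated in time polynomial in $n$.

\paragraph{Black--Scholes prices.}
Let the prices be independent driftless geometric Brownian motions with volatility $\sigma$, run for time $\tau$, and suppose $s=\sigma\sqrt\tau\in(0,1]$. Then $E[P_1\log P_1]=s^2/2$ and $\delta=2\Phi(s/\sqrt2)-1\in[s/2,s]$, where $\Phi$ is the normal distribution function. For $n\ge2$ and $0\le\eps\le2^{-11}s$, bounds~\eqref{eq:upper}--\eqref{eq:lower} give
\[
\frac c4\min\Big\{n^2s,\;\frac{ns^2}{\eps}\Big\}\;\le\;\max_{\text{baskets}}\ \inf_{\text{pools}}E[W]\;\le\;3\min\Big\{n^2s,\;\frac{ns^2}{\eps}\Big\},
\]
where the infimum is over pools that replicate the basket with tolerance $\eps$.

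\paragraph{Collateral.}
Since $V\ge0$, we have $V(\ones)\ge E[W]$ for every distribution of prices. Take each $P_i$ uniform on $\{1/2,3/2\}$, so that $\delta=1/4$. Then~\eqref{eq:lower} gives a basket whose exact replication requires
\begin{equation}\label{eq:collateral}
V(\ones)\ge cn^2/4.
\end{equation}
Together with~\eqref{eq:upper}, this shows that the worst-case collateral for exact replication is $\Theta(n^2)$.

\section{Proof of the lower bound}\label{sec:lower}
Suppose some of the assets are divided into disjoint \emph{sectors}, each of even size. A vector $x\in\reals^n$ is \emph{balanced} if its coordinates sum to zero in each sector and vanish outside the sectors. A basket is \emph{symmetric} if its level is unchanged by permutations within sectors. A \emph{split} takes two equal coordinates in one sector, raises one by a positive amount, and lowers the other by the same amount. Splits preserve balance.

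\paragraph{Oscillation lemma.}
The proof rests on the following combinatorial statement, which we establish in~\S\ref{sec:construction}.

\medskip\noindent
{\it Let $L\ge1$ and $M\ge64$ be integers, let $K=4^L$, and let $n\ge2^{15}MK$. There are sectors, a symmetric basket with level $T$, and balanced integer vectors $x^0,\dots,x^J\in[-6K,6K]^n$, each obtained from the previous one by a split, such that
\[
T(x^{j+1})\ge T(x^j)+1
\]
for at least $MK^3/2$ values of $j$.}

\subsection{From oscillation to earnings}
Fix a basket and a pool that satisfies~\eqref{eq:rep} on $[1/3,3]^n$.

\paragraph{Two concave functions.}
For $t>0$, inequality~\eqref{eq:pool} gives
\[
tV(p/t)=\min_q\,\big(tf(q)+p\cdot g(q)\big),
\]
with the minimum attained at $q=p/t$. This is a concave function of $t$ with supergradient $f(p/t)$. Hence $f(p/t)$ is nonincreasing in $t$, and
\begin{equation}\label{eq:ray}
bV(p/b)-aV(p/a)=\int_a^bf(p/t)\,dt\qquad\text{for }0<a<b.
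\end{equation}
Define the concave functions $u(p)=V(2p)/2$ and $v(p)=2V(p/2)$.

Let $p\in[3/4,5/4]^n$ and $t\in[1/2,2]$, so that $p/t\in[1/3,3]^n$. Then $f(p/t)=1$ for $t<T(p)/(1+\eps)$ and $f(p/t)=0$ for $t>T(p)/(1-\eps)$. Both thresholds lie in $(1/2,2)$ and within $2\eps$ of $T(p)$. Between them, $f(p/t)\in[0,1]$ by monotonicity. Applying~\eqref{eq:ray} to the intervals $[1/2,2]$ and $[1/2,1]$, we obtain
\begin{gather}
\big|v(p)-u(p)-\big(T(p)-\tfrac12\big)\big|\le2\eps,\label{eq:dc}\\
V(p)\le u(p)+\tfrac12,\qquad V(\ones)\ge u(\ones)+\tfrac12-\eps.\label{eq:Vu}
\end{gather}

\paragraph{Symmetry.}
Given sectors and a function $F$ of the prices, let $\bar F(p)$ be the average of $F$ over all permutations of $p$ within sectors. If $F$ is concave, so is $\bar F$. We use three facts.

First, if $F$ is concave, a split cannot increase $\bar F$. The old point is the midpoint of the new point and of its image under exchanging the two coordinates, and $\bar F$ takes the same value at these two points.

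Second, if $F$ is concave and $y$ is balanced, then $\bar F(\ones+y)\le F(\ones)$, since the permutations of $y$ average to zero.

Third, for every balanced $y\in[-\delta,\delta]^n$,
\begin{equation}\label{eq:jensen}
E[V(P)]\le\bar V(\ones+y).
\end{equation}
To prove this, note that $E[V(P)]=E[\bar V(P)]$, because the prices are exchangeable. Pair up the assets in each sector, and sort the two prices in each pair. Sorting does not change $\bar V(P)$. The sorted vector has mean $\ones+\delta z$, where $z$ has entries $1,-1$ on each pair and vanishes outside the sectors. Jensen's inequality gives $E[V(P)]\le\bar V(\ones+\delta z)$.

Now consider the polytope of balanced vectors in $[-1,1]^n$. At a vertex, all but at most one of the coordinates in each sector equal $\pm1$. The sector has even size and zero sum, so the remaining coordinate is an odd integer and also equals $\pm1$. Thus every vertex is a permutation of $z$ within sectors. Concavity gives $\bar V(\ones+\delta z)\le\bar V(\ones+y)$, proving~\eqref{eq:jensen}.

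\paragraph{Adding up the splits.}
Take the basket and the vectors from the oscillation lemma. Put $\lambda=\delta/(24K)$ and suppose that $\eps\le\lambda/8$. The prices $q^j=\ones+\lambda x^j$ lie in $[1-\delta/4,1+\delta/4]^n$, so~\eqref{eq:dc} and~\eqref{eq:Vu} apply to them and to their permutations. Since $T$ is symmetric, \eqref{eq:dc} also holds for $\bar v-\bar u$.

Both $\bar u(q^j)$ and $\bar v(q^j)$ are nonincreasing in $j$. Whenever $T(x^{j+1})\ge T(x^j)+1$, we have more:
\[
\bar u(q^j)-\bar u(q^{j+1})\ge(\bar v-\bar u)(q^{j+1})-(\bar v-\bar u)(q^j)\ge\lambda-4\eps\ge\lambda/2.
\]
Summing over $j$ and using $\bar u(q^0)\le u(\ones)$ gives $u(\ones)-\bar u(q^J)\ge MK^3\lambda/4$. By~\eqref{eq:jensen} and~\eqref{eq:Vu},
\begin{equation}\label{eq:MK}
E[W]\ge V(\ones)-\bar V(q^J)\ge\frac{MK^3\lambda}{4}-\eps\ge\frac{MK^3\lambda}{8}=\frac{MK^2\delta}{192}.
\end{equation}

\paragraph{Choice of parameters.}
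Suppose $n\ge2^{23}$. Let $K$ be the largest power of $4$ with
\[
K\le\min\{2^{-21}n,\;\delta/(192\eps)\},
\]
and let $M=\lfloor n/(2^{15}K)\rfloor$. Since $\eps\le2^{-10}\delta$, we have $K\ge4$. We also have $M\ge64$ and $\eps\le\lambda/8$, so~\eqref{eq:MK} applies. Because $MK\ge2^{-16}n$ and $K\ge2^{-23}\min\{n,\delta/\eps\}$, it gives~\eqref{eq:lower} with constant $2^{-47}$.

For $2\le n<2^{23}$, use $T(p)=\min\{p_1,p_2\}$, the single sector $\{1,2\}$, and $y=(\delta/4)(e_1-e_2)$. We have $V\le v$ on $[3/4,5/4]^n$ by~\eqref{eq:ray}. So~\eqref{eq:jensen}, \eqref{eq:dc}, and~\eqref{eq:Vu} give
\[
E[V(P)]\le\bar v(\ones+y)\le u(\ones)+\tfrac12-\tfrac\delta4+2\eps\le V(\ones)-\tfrac\delta4+3\eps.
\]
Hence $E[W]\ge\delta/8\ge2^{-49}n^2\delta$. Given the lemma, this proves~\eqref{eq:lower} for all $n\ge2$, with $c=2^{-49}$.

\subsection{Constructing the basket}\label{sec:construction}
We now prove the oscillation lemma. We choose the sequence of splits first and fit the basket to it afterwards. Splits in one \emph{base} sector will raise the level. The other sectors act as the digits of a counter, which lets the basket tell any two base splits apart.

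\paragraph{Windows.}
For $0\le\ell\le L$ and an integer $k$, define the \emph{window}
\[
I(\ell,k)=\big[4^\ell k,\;4^\ell(k+3)\big).
\]
We call $\ell$ its \emph{scale}. For $\ell\ge1$ and $0\le j\le9$, we have $I(\ell-1,4k+j)\subseteq I(\ell,k)$. Every window we use lies in $I(L,0)=[0,3K)$, so at most $3\cdot4^{L-\ell}$ windows of scale $\ell$ are used.

\paragraph{Sectors.}
Each sector has a scale and a \emph{grid}. The base sector has scale $0$ and grid $\mathbf Z$. For each $1\le\ell\le L$ and $r\in\{0,1,2\}$, there are two sectors $G^-_{\ell,r}$ and $G^+_{\ell,r}$ of scale $\ell$, both with grid $4^\ell(r+3\mathbf Z)$. If $k\equiv r\pmod3$, the endpoints of $I(\ell,k)$ are consecutive points of this grid.

In the initial vector $x^0$, a sector of scale $\ell$ has
\[
\rho_\ell=2^{10+\ell}M
\]
coordinates equal to each point of its grid in $[0,3K]$. For each of these coordinates, with value $a$, the sector also has a mirror coordinate with value $-a$. Each sector thus has even size and zero sum.

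The base sector has $2\rho_0(3K+1)\le2^{13}MK$ coordinates. At scale $\ell\ge1$, the three grids together have at most $4K/4^\ell$ points in $[0,3K]$. The six sectors of that scale therefore have at most $4\rho_\ell\cdot4K/4^\ell=2^{14-\ell}MK$ coordinates. The total is less than $2^{15}MK\le n$. All remaining coordinates belong to no sector and stay at zero.

To \emph{split a sector at} a grid point $a\in[0,3K]$ is to take two of its coordinates equal to $a$ and move them to the two neighboring points of its grid. Grid steps are at most $3K$, so all coordinates stay in $[-3K,6K]$. Every positive coordinate stays on the grid of its sector.

\paragraph{The schedule.}
The \emph{count vector} of $x$ at $t$ lists, for each sector, the number of its coordinates that are at most $t$. Define a procedure $\visit(\ell,k)$ as follows.
\begin{itemize}
\item If $\ell=0$, record the current count vector at $k$. We call it a \emph{snapshot}. Then split the base sector at $k$.
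\item If $\ell\ge1$ and this is an odd-numbered call (first, third, and so on) with the arguments $(\ell,k)$, do nothing.
\item Otherwise, let $r=k\bmod3$ and perform one \emph{round} for each of the $64$ triples $(j_1,j_2,j_3)\in\{0,1,2,3\}^3$, in lexicographic order. In a round, split $G^-_{\ell,r}$ at the left endpoint of $I(\ell,k)$, split $G^+_{\ell,r}$ at the right endpoint, and then call $\visit(\ell-1,\,4k+j_1+j_2+j_3)$.
\end{itemize}
We call $\visit(L,0)$ a total of $2^LM$ times, and let $x^1,\dots,x^J$ be the vectors after the successive splits. The sequence of calls does not depend on these vectors.

\paragraph{Every split is available.}
We must check that two coordinates are present whenever a split is requested. The net change in the number of a sector's coordinates at a grid point equals the second difference, along the grid, of the numbers of splits made so far. It suffices to show that these second differences are always at most $\rho_\ell-2$ in absolute value, for sectors of scale $\ell$.

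Fix any moment of the schedule. Let $N_\ell(k)$ be the number of calls to $\visit(\ell,k)$ begun so far, and define
\[
Q_\ell(z)=\sum_kN_\ell(k)z^k,\qquad D_\ell=\max_{k\in\mathbf Z}\,|N_\ell(k+1)-2N_\ell(k)+N_\ell(k-1)|.
\]
Thus $D_\ell$ is the largest absolute value of a coefficient of $(1-z)^2Q_\ell(z)$.

Let $\ell\ge1$. For a fixed window $I(\ell,k)$ and a fixed triple, each of the three instructions in the round has been begun between $N_\ell(k)/2-1$ and $N_\ell(k)/2$ times. Each integer equals $4k+j_1+j_2+j_3$ for exactly $16$ choices of an integer $k$ and a triple. Writing $B(z)=1+z+z^2+z^3$, we get
\[
Q_{\ell-1}(z)=\tfrac12B(z)^3Q_\ell(z^4)-e(z),
\]
where every coefficient of $e$ lies in $[0,16]$. Since $(1-z)B(z)=1-z^4$,
\[
(1-z)^2B(z)^3Q_\ell(z^4)=B(z)\,(1-z^4)^2Q_\ell(z^4).
\]
The coefficients on the right are those of $(1-z)^2Q_\ell(z)$, each repeated four times. Therefore
\[
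D_{\ell-1}\le\tfrac12D_\ell+32.
\]
The factor $\frac12$ comes from the idle calls, and it keeps the errors from accumulating over the scales. As $D_L\le2^{L+1}M$ and $M\ge64$, induction gives
\[
D_\ell\le2^{\ell+1}M+64\le3\cdot2^\ell M\qquad\text{for }0\le\ell\le L.
\]

The base sector has been split $N_0(k)$ or $N_0(k)-1$ times at $k$. Its second differences are thus at most $3M+2\le\rho_0-2$ in absolute value.

For $\ell\ge1$ and $k\equiv r\pmod 3$, the number of splits of $G^-_{\ell,r}$ at $4^\ell k$ lies between $32N_\ell(k)-64$ and $32N_\ell(k)$. The same holds for $G^+_{\ell,r}$ at $4^\ell(k+3)$. Consecutive grid points correspond to steps of three in $k$. Since $(1-z^3)^2=(1+z+z^2)^2(1-z)^2$, we have $|N_\ell(k+3)-2N_\ell(k)+N_\ell(k-3)|\le9D_\ell$. The second differences for these sectors are therefore bounded in absolute value by
\[
32\cdot9D_\ell+128\le864\cdot2^\ell M+128\le\rho_\ell-2,
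\]
as required.

\paragraph{Number of snapshots.}
Let $S_\ell$ be the total number of calls at scale $\ell$. Then $S_L=2^LM$, and at the end of the schedule
\[
S_{\ell-1}=64\sum_k\lfloor N_\ell(k)/2\rfloor\ge32\big(S_\ell-3\cdot4^{L-\ell}\big).
\]
It follows that the number of snapshots is
\[
S_0\ge32^L\Big(2^LM-3\sum_{i\ge0}8^{-i}\Big)\ge32^L(2^LM-4)\ge MK^3/2.
\]
Also $S_{\ell-1}\le32S_\ell$, so $S_0\le MK^3\le n^3$.

\paragraph{Snapshots are incomparable.}
We claim that of any two snapshots, the later one is strictly smaller in one entry and strictly larger in another.

If both are taken inside a common call, let $\visit(\ell,k)$ be the innermost such call. Otherwise they belong to different calls of $\visit(L,0)$, and we set $(\ell,k)=(L,0)$. In both cases $\ell\ge1$, and both snapshots are count vectors at points of $I(\ell,k)$. Between the two snapshots, at least one round of scale $\ell$ begins, and every such round belongs to the window $I(\ell,k)$.

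Let $r=k\bmod3$. The sectors $G^\pm_{\ell,r}$ never have a coordinate strictly between the endpoints of this window. At any moment, their counts at $t$ are therefore the same for all $t\in I(\ell,k)$. A split at the left endpoint sends one coordinate to the right endpoint, so it lowers this count by one. A split at the right endpoint raises it by one. The later snapshot thus has a strictly smaller entry for $G^-_{\ell,r}$ and a strictly larger entry for $G^+_{\ell,r}$.

\paragraph{The basket.}
Let $\cA$ consist of all sets of assets, drawn from the sectors, whose numbers of members in the sectors form a snapshot. These sets are nonempty, since each snapshot counts the two base coordinates about to be split. The basket is symmetric. Its level satisfies $T(x)\le t$ exactly when the count vector of $x$ at $t$ is, entry by entry, at least some snapshot.

Consider a split of the base sector at $k$. Just before it, the count vector at $k$ is a snapshot $y$, so $T\le k$. Just after it, the count vector at $k$ is $y$ with its base entry lowered by one. This vector does not dominate $y$. It dominates no other snapshot either, since then $y$ would too. So $T>k$ after the split, and $T\ge k+1$ because the coordinates are integers.

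Each of the $S_0\ge MK^3/2$ base splits therefore raises the level by at least one. This proves the oscillation lemma, and with it~\eqref{eq:lower}.

\section{Examples}\label{sec:examples}
Many baskets are much cheaper than the worst case. We give two families of pools that exploit the structure of a basket, and then carry the lower bound over to continuous payoffs.

\subsection{Threshold baskets}
Suppose the basket pays unless at least $k$ assets are at or below their strikes. Its level is the $k$th smallest price $p_{(k)}$. The cases $k=1$ and $k=n$ are the worst-of and best-of digital options. The sum of the $j$ smallest prices is concave for each $j$, so we may take $h(p)=p_{(1)}+\dots+p_{(k-1)}$ in~\eqref{eq:value}. Then $V(p)$ is the sum of the $k$ smallest among $1,p_1,\dots,p_n$.

\paragraph{Trading function.}
This is the value of a constant sum market maker with capped reserves,
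\[
R_0+R_1+\dots+R_n=k,\qquad0\le R_i\le1.
\]
Its collateral is $k$. Since $k-V(P)\le\sum_i(1-P_i)_+$, its expected loss is at most $n\delta$.

\subsection{Pools from secret sharing}
A perfect secret sharing scheme for $\cA$ consists of finitely valued random variables $S,Z_1,\dots,Z_n$, with entropy $H(S)>0$. The shares $Z_B=(Z_i)_{i\in B}$ must determine the secret $S$ if $B$ contains a member of $\cA$, and must be independent of $S$ otherwise. Write $Z=(Z_1,\dots,Z_n)$ and $B_t=\{i\mid p_i\le t\}$, and define
\[
h(p)=\frac1{H(S)}\int_0^\infty H(Z\mid Z_{B_t},S)\,dt.
\]
The entropy $H(S\mid Z_{B_t})$ equals $H(S)$ for $t<T(p)$ and is zero otherwise. By the chain rule,
\[
h(p)+T(p)=\frac1{H(S)}\int_0^\infty H(Z\mid Z_{B_t})\,dt.
\]
Lov\'asz~\cite{lovasz} showed that $p\mapsto\int_0^\infty\phi(\{i\mid p_i>t\})\,dt$ is concave whenever $\phi$ is a supermodular set function with $\phi(\emptyset)=0$. Entropy is submodular, so this applies to both integrals. Hence~\eqref{eq:value} replicates the basket exactly, with
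\[
E[W]\le V(\ones)=\frac{H(Z)}{H(S)}\le\frac{\sum_iH(Z_i)}{H(S)}.
\]
Williamson's theorem~\cite{wil} bounds the rightmost quantity from below, while~\eqref{eq:lower} bounds the leftmost one, for all pools. As a by-product, \eqref{eq:collateral} shows that the joint entropy of the shares is $\Omega(n^2)H(S)$ in every perfect scheme for our family.

\subsection{Capped calls and other continuous payoffs}
The quadratic cost is not caused by the jump in the digital payoff. Let $F:\reals_+\to\reals_+$ be continuous and nondecreasing, with
\[
0<\gamma=\int_0^\infty\frac{F(q)}{q^2}\,dq<\infty.
\]
The number $\gamma$ is the replication cost of $F$ at price zero, in the terminology of~\cite{mono}. It is $\log(p_1/p_0)$ for their capped call and $1/p_0$ for their logarithmic payoff. The one-asset portfolio value is
\[
V_F(y)=\int_0^1F(y/t)\,dt=y\int_y^\infty\frac{F(q)}{q^2}\,dq.
\]
Its derivative $\int_y^\infty(F(q)-F(y))q^{-2}\,dq$ is nonincreasing and lies in $[0,\gamma]$. We look for a pool with $f(p)=F(T(p))$ at all prices.

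\paragraph{Portfolio value.}
Such a pool exists for every basket. With $h$ as in~\eqref{eq:pairs}, take $V=\gamma h+V_F(T)$. This is an infimum of functions $a+\gamma h+bT$ with $0\le b\le\gamma$, so it is concave. Differentiating along rays as in~\S\ref{sec:values} gives $f=V_F(T)-TV_F'(T)=F(T)$. The argument for~\eqref{eq:upper} gives $E[W]\le\gamma\binom{n+1}2\delta$.

\paragraph{Arbitrageur earnings.}
Conversely, take the basket of~\eqref{eq:lower} for $\eps=0$, and any pool with $f=F(T)$ at all prices. By~\eqref{eq:ray}, the limit $h(p)=\lim_{t\downarrow0}tV(p/t)$ exists. It is nonnegative, concave, and 1-homogeneous. The same identity gives
\[
V=h+V_F(T),\qquad\lim_{t\to\infty}tV(p/t)=h(p)+\gamma T(p),
\]
so $h+\gamma T$ is concave. Thus $V^*=h/\gamma+\min\{1,T\}$ is the value of a pool that replicates the digital basket exactly. The difference $V-\gamma V^*$ is a $\gamma$-Lipschitz function of $T$, and $E|T(P)-1|\le nE|P_1-1|\le2n\delta$. Applying~\eqref{eq:lower} to $V^*$ shows that the original pool has
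\[
E[W]\ge\gamma\,(cn^2-2n)\,\delta.
\]

\section{Further discussion}\label{sec:discussion}

\paragraph{Negative reserves.}
It is suggested in~\cite{mono} that a pool might hold short positions. The proof in~\S\ref{sec:lower} uses only~\eqref{eq:pool} and~\eqref{eq:rep}, and never the signs of the reserves. The lower bound on $V(\ones)-E[V(P)]$ therefore holds for such pools as well.

\paragraph{Correlated prices.}
Suppose the final prices are $YP_1,\dots,YP_n$, where $Y$ is a positive market factor of mean one, independent of $P$. By concavity, $E[V(YP)]\le E[V(P)]$. So~\eqref{eq:lower} still holds, with $\delta$ measuring the dispersion of the idiosyncratic part.

\paragraph{Limitations.}
Our results concern orders of growth. The constant $c$ from the proof is far too small to be informative for baskets of ordinary size, and the hard basket is built for the purpose. The lower bound applies to payoffs held as the num\'eraire reserves of fee-free pools with fixed trading functions. It does not cover contracts that read the prices of other pools, which use those pools as oracles.

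\section{Conclusion}
Selling the num\'eraire reserve of a CFMM extends from cash-or-nothing calls to all of their monotonic Boolean combinations. For fee-free pools started at the money, the worst-case collateral for exact replication is $\Theta(n^2)$, and the worst-case expected loss under independent, identically distributed final prices is $\Theta(n^2\delta)$. In the worst case, then, no trading function improves by more than a constant factor on the pool with one term for each pair of assets. It remains open to find the best constant, and to determine the growth rate when the number of sectors is fixed.

\begin{thebibliography}{MMRZ22}

\bibitem[ACD$^+$23]{geometry}
G.~Angeris, T.~Chitra, T.~Diamandis, A.~Evans, and K.~Kulkarni.
The geometry of constant function market makers. arXiv:2308.08066, 2023.

\bibitem[AEC21]{mono}
G.~Angeris, A.~Evans, and T.~Chitra.
Replicating monotonic payoffs without oracles. arXiv:2111.13740, 2021.

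\bibitem[AEC23]{rmm}
G.~Angeris, A.~Evans, and T.~Chitra.
Replicating market makers. \emph{Digital Finance}, 5(2):367--387, 2023.

\bibitem[ALS$^+$89]{chips}
R.~Anderson, L.~Lov\'asz, P.~Shor, J.~Spencer, \'E.~Tardos, and S.~Winograd.
Disks, balls, and walls: analysis of a combinatorial game. \emph{American Mathematical Monthly}, 96(6):481--493, 1989.

\bibitem[BGH24]{bgh}
M.-C.~Brandenburg, M.~Grillo, and C.~Hertrich.
Decomposition polyhedra of piecewise linear functions. arXiv:2410.04907, 2024.

\bibitem[Csi96]{csi96}
L.~Csirmaz.
The dealer's random bits in perfect secret sharing schemes. \emph{Studia Scientiarum Mathematicarum Hungarica}, 32(3--4):429--437, 1996.

\bibitem[Csi97]{csi97}
L.~Csirmaz.
The size of a share must be large. \emph{Journal of Cryptology}, 10(4):223--231, 1997.

\bibitem[Han03]{hanson}
R.~Hanson.
Combinatorial information market design. \emph{Information Systems Frontiers}, 5(1):107--119, 2003.

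\bibitem[HBDS21]{hbds}
C.~Hertrich, A.~Basu, M.~Di Summa, and M.~Skutella.
Towards lower bounds on the depth of ReLU neural networks. arXiv:2105.14835, 2021.

\bibitem[KM90]{km}
E.~Kopeck\'a and J.~Mal\'y.
Remarks on delta-convex functions. \emph{Commentationes Mathematicae Universitatis Carolinae}, 31(3):501--510, 1990.

\bibitem[Lov83]{lovasz}
L.~Lov\'asz.
Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem[LR80]{lr}
J.~Lane and R.~Riesenfeld.
A theoretical development for the computer generation and display of piecewise polynomial surfaces. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 2(1):35--46, 1980.

\bibitem[MMRZ22]{lvr}
J.~Milionis, C.~Moallemi, T.~Roughgarden, and A.~L.~Zhang.
Automated market making and loss-versus-rebalancing. arXiv:2208.06046, 2022.

\bibitem[SJK22]{sjk}
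E.~Sterrett, W.~Jepsen, and E.~Kim.
Replicating portfolios: constructing permissionless derivatives. arXiv:2205.09890, 2022.

\bibitem[Wil26]{wil}
C.~Williamson.
Secret sharing at the Shannon ceiling. arXiv:2608.17047, 2026.

\end{thebibliography}

\appendix

\section{Replication with tolerance}\label{app:tolerance}
We prove~\eqref{eq:upper-eps}. Let $q$ range over the positive vectors with $\sum_lq_l=1$. For each such $q$, fix an index $i(q)$ with $q_{i(q)}=T(q)$. Define $h$ and $\tilde T$ by
\[
h(p)=\frac2\eps\min_q\sum_lp_l\log\frac1{q_l},\qquad
h(p)+\tilde T(p)=\inf_q\Big(p_{i(q)}+\frac2\eps\sum_lp_l\log\frac1{q_l}\Big).
\]
The function $h$ is the portfolio value of Hanson's logarithmic market maker~\cite{hanson}. Both expressions are infima of nonnegative linear functions, so they are nonnegative, concave, and 1-homogeneous. The first minimum is attained at $q=p/\Sigma$, where $\Sigma=\sum_lp_l$. We claim that
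\begin{equation}\label{eq:sandwich}
T(p)/(1+\eps)\le\tilde T(p)\le T(p).
\end{equation}
By~\S\ref{sec:values}, the pool~\eqref{eq:value} then replicates the basket with tolerance $\eps$.

The upper bound in~\eqref{eq:sandwich} follows by taking $q=p/\Sigma$. For the lower bound, fix $q$, and put $i=i(q)$ and $r=\Sigma q$. Subtracting $h(p)$ from the expression in the infimum leaves
\[
p_i+\frac2\eps\sum_l\Big(p_l\log\frac{p_l}{r_l}-p_l+r_l\Big)\;\ge\;p_i+\frac2\eps\sum_l\big(\sqrt{p_l}-\sqrt{r_l}\big)^2,
\]
where we used $\sum_lr_l=\sum_lp_l$ and $\log(a/b)\ge2(1-\sqrt{b/a})$. If $p_i\ge T(p)$, this is at least $T(p)$.

Otherwise, since $T(r)=r_i$, some $A\in\cA$ has $r_j\le r_i$ for all $j\in A$. This set contains an index $j$ with $p_j\ge T(p)>p_i$. Then
\[
\big(\sqrt{p_j}-\sqrt{r_j}\big)+\big(\sqrt{r_i}-\sqrt{p_i}\big)\ge\sqrt{T(p)}-\sqrt{p_i}>0.
\]
Keeping only the terms $l=i$ and $l=j$, and applying the Cauchy--Schwarz inequality twice, the expression is at least
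\[
p_i+\frac1\eps\Big(\sqrt{T(p)}-\sqrt{p_i}\Big)^2\ge\frac{T(p)}{1+\eps}.
\]
This proves~\eqref{eq:sandwich}.

It remains to bound the earnings. We have $h(p)=(2/\eps)(\Sigma\log\Sigma-\sum_lp_l\log p_l)$. At $p=P$, Jensen's inequality gives $E[\Sigma\log\Sigma]\ge n\log n$, so
\[
h(\ones)-E[h(P)]\le\frac{2n}\eps E[P_1\log P_1].
\]
By~\eqref{eq:sandwich}, $\min\{1,\tilde T\}\ge\min\{1,T\}-\eps$. The second term of~\eqref{eq:value} therefore contributes at most $1-E[\min\{1,T(P)\}]+\eps\le n\delta+\eps$ to~\eqref{eq:earn}. Adding the two contributions gives~\eqref{eq:upper-eps}.

\end{document}
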